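\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\T}{{\sf T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\title{Polynomial degrees needed to bound maximal Lyapunov exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oeri and Goluskin bound the maximal Lyapunov exponent of an ODE using auxiliary functions that are polynomial in the state $x$ and in a unit tangent vector $z$. We study how the degree $k$ in $z$ limits such bounds, allowing any $C^1$ dependence on $x$ and coefficients of any size. For every $C^2$ system on a compact forward invariant subset of $\R^n$, $n\ge2$, the best bound is governed by time-dependent perturbations of the linearized equation. Up to errors that are negative powers of $k$, it lies between the maximal growth rates under perturbations of order $k^{-4n}$ and of order $k^{-1/4}$. For planar polynomial systems on semialgebraic sets we deduce that the error of the best bound is $O((\log k)^{-a})$, with $a>0$ depending on the system. This cannot be improved: for each positive integer $p$, an explicit system has error of exact order $(\log k)^{-1/p}$. In three dimensions there is no general rate. Given any sequence tending to zero, an explicit one-parameter polynomial family has members whose error exceeds that sequence infinitely often. All of our lower bounds apply to the sum-of-squares programs of Oeri and Goluskin. Our upper bounds concern only the degree in $z$.
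\end{abstract}

\section{Introduction}

The maximal Lyapunov exponent (LE) of a dynamical system is the fastest rate at which any of its trajectories amplifies infinitesimal perturbations. Oeri and Goluskin \cite{OG} showed that it can be approached from above by convex optimization over polynomials, and in two chaotic examples they reached five correct digits with degrees no larger than eight. The present work asks how large the degree must be in general.

Consider an ODE and its linearization,
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad \dot y=Df(x)\,y .
\end{equation}
Throughout, $n\ge2$, $f\in C^2(\R^n,\R^n)$, the set $\cB\subset\R^n$ is nonempty, compact and forward invariant, and $L>0$ bounds the operator norm $\|Df\|$ on $\cB$. We write $\varphi_t$ for the flow and $Y_x(t,s)=D\varphi_{t-s}(\varphi_sx)$ for the matrix taking $y(s)$ to $y(t)$, often omitting $x$. For $0\le s\le t$ we have $\|Y(t,s)^{\pm1}\|\le e^{L(t-s)}$. The maximal LE is
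\[
\mu^*=\sup_{x\in\cB}\ \limsup_{t\to\infty}\frac1t\log\|Y_x(t,0)\| .
\]
The direction $z=y/|y|$ evolves by $\dot z=\ell(x,z)$, where $\ell=Df\,z-(z^\T Df\,z)z$. A constant $B$ is an upper bound on $\mu^*$ if some auxiliary function $V(x,z)$ satisfies
\begin{equation}\label{eq:aux}
z^\T Df\,z+f\cdot\nabla_xV+\ell\cdot\nabla_zV\le B\quad\text{on }\cB\times\Sn,
\end{equation}
because the left-hand side is the time derivative of $\log|y|+V(x,z)$. In \cite{OG}, $f$ and $V$ are polynomials and \eqref{eq:aux} is enforced by sum-of-squares (SOS) constraints. If $\cB$ has an Archimedean semialgebraic description, the resulting bounds converge to $\mu^*$ as the degrees increase \cite[proposition 2]{OG}.

Let $B_k$ be the infimum of those $B$ for which \eqref{eq:aux} holds with a function of the form
\[
V(x,z)=\sum_{|\nu|\le k}c_\nu(x)z^\nu,\qquad c_\nu\in C^1(\R^n).
\]
Every SOS program of \cite{OG} in which $V$ has degree at most $k$ in $z$ returns a value of at least $B_k$. This is so whatever the degree in $x$, the degrees of the multipliers, and the description of $\cB$.

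Our main result compares $B_k$ with a perturbed exponent, analogous to the pseudospectral abscissa of a matrix. Define
\[
\mu^*(\delta)=\limsup_{T\to\infty}\frac1T\log\sup|y(T)|,\qquad \dot y=\big[Df(\varphi_tx)+E(t)\big]y,
\]
where the supremum is over $x\in\cB$, unit vectors $y(0)$, and piecewise continuous matrices with $\|E(t)\|\le\delta$. Proposition \ref{prop:main} gives constants $c_n,C_n>0$, depending only on $n$, such that for all $k\ge1$,
\begin{equation}\label{eq:main}
\mu^*\big(c_nLk^{-4n}\big)-\frac{2L}{k}\ \le\ B_k\ \le\ \mu^*\big(Lk^{-1/4}\big)+\frac{C_nL}{k^{1/4}} .
\end{equation}
Thus an auxiliary function of degree $k$ can prove only bounds that nearly survive polynomially small perturbations of the linearization. Transient growth can make LEs sensitive to exponentially small perturbations, and then the degree must be exponentially large. We draw three consequences for polynomial systems.
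\begin{itemize}
\item There is a quartic planar system with small integer coefficients, whose only recurrent orbits in $\cB$ are a hyperbolic focus and a hyperbolic limit cycle, for which $\mu^*=1$ but $B_k>2$ for all $k\le10^{15}$ (proposition \ref{prop:cycle}).
\item In the plane, with $\cB$ semialgebraic, $B_k-\mu^*=O((\log k)^{-a})$ for some $a>0$ (proposition \ref{prop:plane}). The exact order $(\log k)^{-1/p}$ occurs for each positive integer $p$ (proposition \ref{prop:center}).
\item In three dimensions no rate holds for all systems, even within one family of degree 11 (proposition \ref{prop:torus}).
\end{itemize}

The convergence proved in \cite{OG} rests on the duality theorem of \cite{TGD}, and Parker and Goluskin \cite{PG} extended it to sums of LEs. We know of no earlier rate or degree lower bound for this method. Effective Positivstellens\"atze, for which see \cite{Blom} and its references, estimate the cost of certifying a given polynomial inequality, a cost that $B_k$ ignores. The closest lower bounds concern Lyapunov functions. Their degree is unbounded for homogeneous and for switched systems of fixed dimension \cite{AP,AJ}. Zhao, Zhao and Gan \cite{ZZG} recently showed that in dimension eight or more it can be exponential in the ratio of the Lipschitz constant to the decay rate. Those results exhibit hard instances for polynomials in the state. By contrast, \eqref{eq:main} holds for every system, and the obstruction it describes persists when the dependence on the state is unrestricted.

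The proof of \eqref{eq:main} passes through a variant of Vinograd's central exponent \cite{Vin}, whose relation to perturbations is due to Vinograd and to Millionshchikov \cite{Mil}. The main new step is the lower bound on $B_k$. It would follow quickly from Bernstein's inequality if the size of $V$ were controlled. However, one may add to $V$ an arbitrarily large multiple of any admissible function that decreases along trajectories. We deal with this by a minimax over flags of subspaces, reminiscent of the Courant--Fischer formulas.

Section \ref{sec:general} proves \eqref{eq:main} and the planar rate. Section \ref{sec:examples} treats the three examples, and section \ref{sec:con} concludes. The appendix gives the quantitative form of the Vinograd--Millionshchikov argument that we need.

\section{Estimates of the best bound at each degree}\label{sec:general}

Section \ref{sec:gamma} introduces a growth rate $\Gamma(K)$ for tangent vectors that may change direction at a price. Sections \ref{sec:lower} and \ref{sec:upper} estimate $B_k$ from below and above in terms of this rate. Section \ref{sec:plane} specializes the upper estimate to planar polynomial systems.

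\subsection{Growth with changes of direction}\label{sec:gamma}

Suppose that a tangent vector may be turned to any direction at any time, but that each turn divides its length by $K>1$. The best achievable growth is measured by
\begin{equation}\label{eq:S}
S_K(x,T)=\sup\sum_{i=1}^m\log\frac{\|Y_x(t_i,t_{i-1})\|}{K},
\end{equation}
where the supremum is over $m\ge1$ and partitions $0=t_0\le\dots\le t_m=T$. Partitions with $m>1+2LT/\log K$ do worse than $m=1$, so $S_K$ is continuous. Inserting a point in a partition lowers the sum by at most $\log K$. Hence $F=S_K+\log K$ is subadditive, meaning that $F(x,T+T')\le F(x,T)+F(\varphi_Tx,T')$. We define
\[
\gamma_K(x)=\limsup_{T\to\infty}\frac{S_K(x,T)}T,\qquad
\Gamma(K)=\lim_{T\to\infty}\frac1T\max_{x\in\cB}S_K(x,T).
\]

We use the following theorem of Schreiber \cite{Sch}. If $F$ is continuous and subadditive over a continuous semiflow on a compact metric space, then $\lim_T\frac1T\max_xF(x,T)$ is the supremum, over ergodic invariant probability measures, of the almost sure value of $\lim_T F(x,T)/T$. This applies to $S_K+\log K$ and to $\log\|Y_x(T,0)\|$. Both $\Gamma(K)$ and $\mu^*$ are therefore determined by typical points of ergodic measures. When $n=2$, the Poincar\'e recurrence and Poincar\'e--Bendixson theorems show that such points are equilibria or lie on periodic orbits.

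\subsection{Lower bounds}\label{sec:lower}

Let $\cP_k$ be the space of even polynomials of degree at most $k$ on $\Sn$, extended to $y\ne0$ by $V(y)=V(y/|y|)$. For a subspace $F$, let $\max_FV$ be the maximum over its nonzero vectors, and let $\osc_FV=\max_FV-\min_FV$. On a great circle in $F$, the function $V$ is a trigonometric polynomial of degree at most $k$, so Bernstein's inequality bounds its derivative by $\frac k2\osc_FV$. For $0<\zeta<1$ we have $\arcsin\zeta\le2\zeta$, and hence
\begin{equation}\label{eq:bern}
|V(y+h)-V(y)|\le k\zeta\,\osc_FV\qquad\text{if }y,h\in F,\ y\ne0,\ |h|\le\zeta|y| .
\end{equation}

Fix $0<\eta\le1/(2n)$, and let $w=1-(n-1)\eta$, so that $w\ge1/2$. Define
\begin{equation}\label{eq:Psi}
\Psi(V)=\min_{F_1\subset\dots\subset F_n}\Big[w\max_{F_1}V+\eta\sum_{i=2}^n\max_{F_i}V\Big],
\end{equation}
where the minimum is over the compact set of flags of subspaces with $\dim F_i=i$. The weights sum to one, so $\min V\le\Psi(V)\le\max V$, and $\Psi(V+c)=\Psi(V)+c$ for constants $c$.

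The next proposition says that the norm of a matrix is paid for by a decrease in $\Psi$. The idea is to tilt $F_1$ slightly toward a strongly expanded direction. If $V$ is very large, the tilt causes a large error in \eqref{eq:bern}, but then the terms with $i\ge2$ decrease by a comparable amount.

\begin{prop}\label{prop:flag}
Let $k\ge1$, $V,W\in\cP_k$ and $A\in GL(n)$. Suppose that
\begin{equation}\label{eq:hyp}
W(Ay)+\log\frac{|Ay|}{|y|}\le V(y)\qquad\text{for all }y\neq0 .
\end{equation}
Then
\[
\log\|A\|\le\Psi(V)-\Psi(W)+n\eta\log\big(\|A\|\|A^{-1}\|\big)+(2n-2)\log\frac{6k}\eta .
\]
\end{prop}

\begin{proof}
Replacing $A$ by $A/\|A\|$ and $W$ by $W+\log\|A\|$, we may assume $\|A\|=1$. Put
\[
\Lambda=\log\|A^{-1}\|\ge0,\qquad \zeta=\frac{\eta}{6k},\qquad \kappa=(2n-2)\log\frac1\zeta .
\]
Then $W(Ay)\le V(y)+\Lambda$ for all $y\ne0$, and the claim becomes
\begin{equation}\label{eq:goal}
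\Psi(W)\le\Psi(V)+n\eta\Lambda+\kappa .
\end{equation}
We may assume $\Psi(W)\ge\Psi(V)$. Let $(F_i)$ be a minimizing flag for $V$, and let $m_i=\max_{F_i}V$. After subtracting one constant from both $V$ and $W$, we have $0=m_1\le\dots\le m_n$ and $\Psi(V)=\eta\sum_{i\ge2}m_i$. Let $a_i$ be the norm of $A$ restricted to $F_i$, so that $a_n=1$.

If $a_{i-1}>\zeta^2a_i$ for all $i\ge2$, then $a_1\ge\zeta^{2n-2}$. In that case $W\le\kappa$ on $AF_1$ and $W\le m_i+\Lambda$ on $AF_i$, so the flag $(AF_i)$ gives \eqref{eq:goal}. Otherwise let $j\ge2$ be the largest index with $a_{j-1}\le\zeta^2a_j$. By maximality, $a_j\ge\zeta^{2n-4}$.

\emph{Step 1: oscillations.} We claim that
\begin{equation}\label{eq:osc}
\osc_{F_j}V\le2m_j,\qquad \omega:=\osc_{AF_j}W\le2(m_j+\Lambda).
\end{equation}
Take a flag that starts with a line minimizing $V$ in $F_j$ and agrees with $(F_i)$ for $i\ge j$. It cannot do better than $(F_i)$, so $w\min_{F_j}V+(j-2)\eta m_j\ge0$. Since $(j-2)\eta\le w$, we get $\min_{F_j}V\ge-m_j$, which is the first inequality.

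Next take a flag that starts with a line minimizing $W$ in $AF_j$ and agrees with $(AF_i)$ for $i\ge j$. Since $\max_{AF_j}W\le m_j+\Lambda$, this flag shows that
\[
\Psi(W)\le m_j+\Lambda-w\omega+\eta\sum_{i>j}m_i\le m_j+\Lambda-\frac\omega2+\Psi(V).
\]
The second inequality follows because $\Psi(W)\ge\Psi(V)$.

\emph{Step 2: a tilted flag.} Choose unit vectors $u_1\in F_1$ and $\xi\in F_j$ with $|A\xi|=a_j$, and note that $\xi\notin F_{j-1}$. Let $y_1=u_1+\zeta\xi$, and define a flag by
\[
G_1=\R y_1,\qquad G_i=F_{i-1}+\R\xi\quad(2\le i\le j),\qquad G_i=F_i\quad(i>j).
\]
In particular $G_j=F_j$. By \eqref{eq:bern} and \eqref{eq:osc}, $V(y_1)\le\eta m_j/3$. Also
\[
\frac{|y_1|}{|Ay_1|}\le\frac{1+\zeta}{(\zeta-\zeta^2)a_j}\le\frac1{\zeta^2a_j}\le e^\kappa .
\]
Thus \eqref{eq:hyp} gives
\begin{equation}\label{eq:G1}
W(Ay_1)\le\frac\eta3m_j+\min\{\kappa,\Lambda\}.
\end{equation}

Now let $2\le i\le j$, and let $y=u+t\xi$ be nonzero with $u\in F_{i-1}$. If $|t|\le\zeta|u|$, then \eqref{eq:bern} gives $V(y)\le m_{i-1}+\eta m_j/3$, so $W(Ay)\le m_{i-1}+\eta m_j/3+\Lambda$. If $|t|\ge\zeta|u|$, then $|Au|\le\zeta^2a_j|u|\le\zeta|tA\xi|$, so \eqref{eq:bern} and evenness give $|W(Ay)-W(A\xi)|\le\eta\omega/6$. The same estimate holds for $y_1$, so in this case $W(Ay)\le W(Ay_1)+\eta\omega/3$. Together with \eqref{eq:G1}, the two cases show that
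\begin{equation}\label{eq:Gi}
\max_{AG_i}W\le m_{i-1}+\Lambda+\frac\eta3(m_j+\omega),\qquad 2\le i\le j .
\end{equation}

\emph{Step 3: summation.} Insert the flag $(AG_i)$ in \eqref{eq:Psi}. Use \eqref{eq:G1} for $i=1$, \eqref{eq:Gi} for $2\le i\le j$, and the bound $m_i+\Lambda$ for $i>j$. The shift of index in \eqref{eq:Gi} removes the term $\eta m_j$ from $\Psi(V)$, so
\[
\Psi(W)\le\Psi(V)-\eta m_j+\frac\eta3(m_j+\omega)+(n-1)\eta\Lambda+\kappa .
\]
By \eqref{eq:osc}, $\frac\eta3(m_j+\omega)\le\eta m_j+\eta\Lambda$. This proves \eqref{eq:goal}.
\end{proof}

Along a trajectory the changes in $\Psi$ telescope, so the size of $V$ drops out in the long-time limit.

\begin{prop}\label{prop:lower}
For $k\ge1$ and $0<\eta\le1/(2n)$,
\begin{equation}\label{eq:lower}
B_k\ge\Gamma\big((6k/\eta)^{2n-2}\big)-2n\eta L .
\end{equation}
In particular, with $K_k=(12nk^2)^{2n-2}$,
\begin{equation}\label{eq:lower2}
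B_k\ge\Gamma(K_k)-L/k .
\end{equation}
\end{prop}

\begin{proof}
Let $V$ satisfy \eqref{eq:aux} and have degree at most $k$ in $z$. The same is true of $V(x,-z)$, so by averaging we may assume $V(x,\cdot)\in\cP_k$. Integrating \eqref{eq:aux} over $[s,t]$ shows that \eqref{eq:hyp} holds with $V(\varphi_sx,\cdot)$, $V(\varphi_tx,\cdot)$ and $e^{-B(t-s)}Y(t,s)$ in place of $V$, $W$ and $A$. The condition number of this matrix is at most $e^{2L(t-s)}$. With $K=(6k/\eta)^{2n-2}$, proposition \ref{prop:flag} gives
\[
\log\frac{\|Y(t,s)\|}K\le(B+2n\eta L)(t-s)+\Psi\big(V(\varphi_sx,\cdot)\big)-\Psi\big(V(\varphi_tx,\cdot)\big).
\]
Summing over a partition yields $S_K(x,T)\le(B+2n\eta L)T+2\max_{\cB\times\Sn}|V|$, which implies \eqref{eq:lower}. The choice $\eta=1/(2nk)$ gives \eqref{eq:lower2}.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

For the converse we average norms along trajectories, as is usual when constructing adapted metrics \cite{Kaw}. The penalty $K$ keeps these norms from being too eccentric, which allows them to be smoothed into polynomials.

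\begin{prop}\label{prop:upper}
There is a constant $C_n'$, depending only on $n$, such that for $k\ge1$ and $K>1$,
\[
B_k\le\Gamma(K)+C_n'LK/\sqrt k .
\]
\end{prop}

\begin{proof}
Rescale time so that $L=1$, and fix $b>\Gamma(K)$. We work with functions of the form $U(x,y)=\log|y|+V(x,y/|y|)$. For these, \eqref{eq:aux} reads $\cD U\le B$, where $\cD=f\cdot\nabla_x+(Df\,y)\cdot\nabla_y$.

For each integer $j\ge0$ let
\[
N_j(x,y)=\max\ |Y_x(t_0,0)y|\prod_{i=1}^m\frac{\|Y_x(t_i,t_{i-1})\|}K,
\]
where the maximum is over $m\ge0$ and integers $0\le t_0<\dots<t_m=j$. This is a norm in $y$ that is continuous in $x$. It satisfies $N_0=|y|$ and $N_j(\varphi_1x,Y_x(1,0)y)\le N_{j+1}(x,y)$. Prepending $0$ to any sequence with $t_0>0$ shows that, for unit vectors $y,y'$,
\[
N_j(x,y)\le KN_j(x,y'),\qquad N_j(x,y)\le Ke^{S_K(x,j)} .
\]
By the first inequality, $\log N_j(x,\cdot)$ is $K$-Lipschitz on $\Sn$. For a large integer $T$, the function $U=\frac1T\sum_{j=0}^{T-1}\log N_j$ satisfies
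\[
U(\varphi_1x,Y_x(1,0)y)-U(x,y)\le\frac{\log K+S_K(x,T)}T<b\qquad(x\in\cB).
\]
We may make $U$ smooth by averaging over rotations of $y$ near the identity and using a partition of unity in $x$. This preserves the form of $U$, the Lipschitz constant, and the strict bound $b$. Now let
\[
U_1(x,y)=\int_0^1U(\varphi_tx,Y_x(t,0)y)\,\dd t .
\]
Since $f\in C^2$, this function is $C^1$ for $x$ near $\cB$. For $x\in\cB$ it satisfies $\cD U_1\le b$ and $|\nabla_yU_1|\le2e^2K/|y|$.

Let $p_k$ be the probability density on $SO(n)$, relative to Haar measure, that is proportional to $(n+\operatorname{tr}Q)^k$. In the Frobenius norm $n+\operatorname{tr}Q=2n-\frac12\|Q-I\|_F^2\ge0$, so Laplace's method gives $\int\|Q-I\|\,p_k\,\dd Q=O(k^{-1/2})$. Define
\[
U_2(x,y)=\int U_1(x,Qy)\,p_k(Q)\,\dd Q .
\]
For each $Q$,
\begin{align*}
\cD\big[U_1(x,Qy)\big]&=(\cD U_1)(x,Qy)+\big[(Q\,Df-Df\,Q)y\big]\cdot(\nabla_yU_1)(x,Qy)\\
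&\le b+4e^2K\|Q-I\| .
\end{align*}
Hence $\cD U_2\le b+C_n'K/\sqrt k$.

It remains to check the degree. If $Q_\theta$ is the rotation by $\theta$ in a plane containing $z$, then $U_2(x,Q_\theta z)=\int U_1(x,Qz)\,p_k(QQ_\theta^{-1})\,\dd Q$. So $U_2(x,\cdot)$ is a trigonometric polynomial of degree at most $k$ on every great circle. The continuous functions with this property form a closed $O(n)$-invariant space, which is therefore the closed sum of certain spaces of spherical harmonics. No degree $l>k$ occurs, because $\operatorname{Re}(z_1+iz_2)^l$ lacks the property. Thus $U_2$ is a polynomial of degree at most $k$ on $\Sn$. Its coefficients in a basis of spherical harmonics are $C^1$ near $\cB$, and a cutoff extends them to $\R^n$.
\end{proof}

\begin{prop}\label{prop:main}
Let $n\ge2$ and $f\in C^2(\R^n,\R^n)$, and let $\cB$ be compact and forward invariant with $\|Df\|\le L$ on $\cB$. Then \eqref{eq:main} holds for all $k\ge1$. In particular, $B_k-\mu^*=O(k^{-a})$ for some $a>0$ if and only if $\mu^*(\delta)-\mu^*=O(\delta^{a'})$ as $\delta\to0$ for some $a'>0$.
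\end{prop}

\begin{proof}
Proposition \ref{prop:VM} in the appendix gives $\mu^*(\delta)\le\Gamma(K)+K\delta$, and also $\Gamma(15L/\delta)\le\mu^*(\delta)$ when $\delta\le L$. Take $c_n=(12n)^{2-2n}$ and $\delta=c_nLk^{-4n}$. Then $K_k\delta\le L/k$, so \eqref{eq:lower2} gives the first inequality in \eqref{eq:main}. Proposition \ref{prop:upper} with $K=15k^{1/4}$ gives the second. The last claim follows because $\mu^*(\delta)$ is nondecreasing and at least $\mu^*$.
\end{proof}

\subsection{Planar polynomial systems}\label{sec:plane}

When $n=2$ we need to bound $\gamma_K$ only at equilibria and on periodic orbits. The following proposition handles orbits with little transient growth. From here on, $c$ and $C$ denote positive constants that depend only on the system and may change between lines.

\begin{prop}\label{prop:short}
Let $n=2$, $x\in\cB$, and $\varphi_\tau x=x$ with $\tau>0$. If $\|Y_x(t,s)\|\le K^{1/4}e^{\mu^*(t-s)}$ whenever $0\le t-s\le\tau$, then $\gamma_K(x)\le\mu^*+1/(\tau\sqrt K)$.
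\end{prop}

\begin{proof}
The matrix $M=e^{-\mu^*\tau}Y(s+\tau,s)$ has spectral radius at most $1$ and norm at most $K^{1/4}$. Its Schur form shows that $\|M^j\|\le1+jK^{1/4}$. Hence for all $t\ge s$,
\[
e^{-\mu^*(t-s)}\frac{\|Y(t,s)\|}K\le K^{-3/4}\Big(1+K^{1/4}\frac{t-s}\tau\Big)\le\exp\frac{t-s}{\tau\sqrt K}.
\]
Substituting this in \eqref{eq:S} proves the claim.
\end{proof}

Orbits of long period spend most of their time near equilibria, where the Jacobian is nearly constant. This leads to a logarithmic rate.

\begin{prop}\label{prop:plane}
Let $f$ be a polynomial vector field on $\R^2$, and let $\cB$ be compact, forward invariant and semialgebraic. Then there is $a>0$ such that $B_k-\mu^*=O((\log k)^{-a})$.
\end{prop}

\begin{proof}
Let $\lambda=\log K$ be large. By proposition \ref{prop:upper} with $K=k^{1/4}$, it suffices to show that $\gamma_K\le\mu^*+C\lambda^{-a}$ uniformly over equilibria and periodic orbits in $\cB$.

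An equilibrium, or an orbit of period at most $\lambda/(8L)$, has a period $\tau\in[\lambda/(16L),\lambda/(8L)]$, not necessarily minimal. Since $|\mu^*|\le L$, proposition \ref{prop:short} applies and gives more than is needed.

Now consider an orbit of minimal period $\tau>\lambda/(8L)$. We first bound its length. Almost every line is nowhere tangent to the orbit. By the Jordan curve theorem, consecutive crossings along such a line have opposite directions, so the normal component of $f$ changes sign between them. There are thus at most $\deg f+1$ crossings, and Crofton's formula bounds the length by a constant $C$.

At an equilibrium in $\cB$, the eigenvalues of $Df$ have real parts at most $\mu^*$. The \L{}ojasiewicz inequality \cite[corollary 2.6.7]{BCR} says that if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\beta$ for some $\beta>0$. It follows that, for all $x\in\cB$, the eigenvalues of $Df(x)$ have real parts at most $\mu^*+C|f(x)|^\beta$.

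Put $\Delta=\lambda^{1/6}$ and $r=\Delta^{-3}$. Divide time into blocks of length $\Delta$, and call a block slow if $|f|\le r$ throughout it. On a slow block, $Df$ stays within $Cr\Delta$ of its initial value $A$. Put $A$ in complex Schur form and rescale one coordinate by $\Delta$, so that the off-diagonal entry has modulus at most $L/\Delta$. In these coordinates $Df-A$ has norm at most $Cr\Delta^2=C/\Delta$. Therefore, for $s\le t$ in one slow block,
\[
\|Y(t,s)\|\le\Delta\,e^{(\mu^*+\varepsilon)(t-s)},\qquad \varepsilon=C(r^\beta+\Delta^{-1}).
\]
In any other block we use $\|Y(t,s)\|\le e^{(\mu^*+2L)(t-s)}$. Because $f(x(t))$ solves the linearized equation, such a block contains a unit time interval on which $|f|\ge re^{-L}$. By the length bound, the long-time number of these blocks per unit time is at most $C/(r\tau)$.

Cutting a partition of $[0,T]$ with $m$ intervals at the ends of the blocks gives at most $m+T/\Delta$ pieces. Since $\Delta\le K$, the penalties in \eqref{eq:S} cancel $m$ of the factors $\Delta$. Hence
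\[
\gamma_K\le\mu^*+\varepsilon+\frac{\log\Delta}\Delta+\frac{C\Delta}{r\tau}.
\]
The last term is at most $C\Delta^{-2}$, so each error term is bounded by a negative power of $\lambda$.
\end{proof}

\section{Examples}\label{sec:examples}

Section \ref{sec:cycle} shows that very simple dynamics can require an enormous degree. Section \ref{sec:center} shows that the form of the rate in proposition \ref{prop:plane} is optimal, and section \ref{sec:torus} shows that the proposition has no analogue in three dimensions. Each set $\cB$ below is compact and semialgebraic, so it has an Archimedean description for which the SOS bounds of \cite{OG} do converge.

\subsection{A stable limit cycle}\label{sec:cycle}

For $R>0$, consider on the closed unit disc the system
\begin{equation}\label{eq:cycle}
\dot x=(-x_2,x_1)+(1-|x|^2)(1+Rx_1)\,x .
\end{equation}

\begin{prop}\label{prop:cycle}
For \eqref{eq:cycle} we have $\mu^*=1$. If $k\ge1$ and $B_k\le2$, then $k\ge e^{R-2\pi}/(96(R+1))$.
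\end{prop}

\begin{proof}
In polar coordinates, $\dot r=r(1-r^2)(1+Rr\cos\theta)$ and $\dot\theta=1$. Let $G'(r)=1/(r^2(1-r^2))$ on $(0,1)$. Then $G(r)-R\sin\theta$ has time derivative $1/r\ge1$, so every trajectory except the origin tends to the unit circle. The origin has eigenvalues $1\pm i$. On the circle, in the rotating frame, $Y$ is diagonal with entries $1$ and $\exp\big(-2\int(1+R\cos\theta)\,\dd t\big)$, so the exponents are $0$ and $-2$. Thus $\mu^*=1$.

Cut the circular orbit where $\cos\theta=0$. On one half $\|Y\|\ge e^{4R-2\pi}$, and on the other $\|Y\|\ge1$. Hence $\Gamma(K)\ge(2R-\pi-\log K)/\pi$. Differentiating \eqref{eq:cycle} shows that we may take $L=4(R+1)$. Then \eqref{eq:lower} with $\eta=1/(4L)$ gives
\[
B_k\ge\frac2\pi\big(R-\log(24Lk)\big)-2,
\]
and the claim follows.
\end{proof}

At $R=50$ the required degree exceeds $10^{15}$. The obstruction comes from the stable cycle, although the maximal LE is attained at the origin.

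\subsection{A planar center}\label{sec:center}

Fix a positive integer $p$, write $x=(u,v)$, and consider on $\cB=[-1,1]^2$ the system
\begin{equation}\label{eq:center}
\dot u=v(1-u^2)(1-v^2),\qquad \dot v=-u(1-v^2)^{p+2}.
\end{equation}

\begin{prop}\label{prop:center}
For \eqref{eq:center} we have $\mu^*=0$, and for all large $k$,
\[
c(\log k)^{-1/p}\le B_k\le C(\log k)^{-1/p}.
\]
\end{prop}

\begin{proof}
Let $w=1-v^2$. Then
\begin{equation}\label{eq:jac}
Df=\begin{bmatrix}-2uvw&(1-u^2)(1-3v^2)\\-w^{p+2}&2(p+2)uvw^{p+1}\end{bmatrix}.
\end{equation}
The equilibria are the origin, with eigenvalues $\pm i$, and the points with $v=\pm1$, where $Df$ is nilpotent. In the open square $f=\frac\rho2(\partial_vH,-\partial_uH)$, where
\[
H=-\log(1-u^2)+\frac1{pw^p},\qquad \rho=(1-u^2)w^{p+2}.
\]
So the periodic orbits are the curves $H=h$ with $h>1/p$, and along them
\begin{equation}\label{eq:det}
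\det Y(t,s)=\rho(x(t))/\rho(x(s)).
\end{equation}
Both Floquet multipliers of each orbit therefore equal $1$, and $\mu^*=0$. By \eqref{eq:lower2} and proposition \ref{prop:upper}, it remains to show that $\Gamma(K)$ has exact order $\lambda^{-1/p}$, where $\lambda=\log K$.

\emph{Estimates along an orbit.} The angular speed about the origin lies between $\rho$ and $1$. Hence the period $\tau$ is at least $2\pi$, and it is bounded when $h$ is bounded. For large $h$, let $r=(ph)^{-1/p}$ be the minimum of $w$ on the orbit. We claim that
\begin{equation}\label{eq:ints}
cr^{-p-1}\le\tau\le Cr^{-p-1},\qquad\int_0^\tau w\,\dd t\le Cr^{-p},\qquad\int_0^\tau w^{p+2}\,\dd t\le C .
\end{equation}
By symmetry it suffices to consider the quarter with $u,v\ge0$. There $u$ increases from $0$, while $v$ decreases from $\sqrt{1-r}$ to $0$. As long as $u\le1/2$, conservation of $H$ forces $v\ge1/2$, so $\dot u\ge3w/8$. This part contributes at most $4/3$ to each integral and at most $4/(3r)$ to the time. Once $u\ge1/2$ we have $\dd t\le2w^{-p-2}|\dd v|$, and everywhere $\dd t\ge w^{-p-2}|\dd v|$. Since $1-v\le w\le2(1-v)$, integrating in $v$ gives \eqref{eq:ints}.

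\emph{Lower bound.} Cut the orbit into quarters at the axes. On a quarter leading from the $v$-axis to the $u$-axis, $|f|$ goes from at most $r$ to at least $1/2$, so $\|Y\|\ge1$. On the other two quarters \eqref{eq:det} gives $\det Y=r^{p+2}e^{h-1/p}$, so $\|Y\|\ge e^{h/3}$ for large $h$. With $h=9\lambda$, each period contributes at least $2\lambda$ to \eqref{eq:S}. Thus $\Gamma(K)\ge2\lambda/\tau\ge c\lambda^{-1/p}$.

\emph{Upper bound.} Conjugating \eqref{eq:jac} by $\operatorname{diag}(1,\sigma)$ shows that, for any $\sigma\ge1$,
\begin{equation}\label{eq:sigma}
\|Y(t,s)\|\le\sigma\exp\Big(C\int_s^t\big(w+\sigma^{-1}+\sigma w^{p+2}\big)\Big).
\end{equation}
Taking $\sigma=1/r$ and using \eqref{eq:ints} gives $\|Y(t,s)\|\le e^{C_0h}$ whenever $t-s\le\tau$, for a constant $C_0$. After enlarging $C_0$ this also holds for bounded $h$, where the periods are bounded. If $C_0h\le\lambda/4$, proposition \ref{prop:short} gives $\gamma_K\le K^{-1/2}$. For large $K$ it gives the same at equilibria, with $\tau=1$. If instead $C_0h>\lambda/4$, then $r\le C\lambda^{-1/p}$, and we take $\sigma=\lambda^{1/p}\le K$ in \eqref{eq:sigma}. By \eqref{eq:ints},
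\[
\gamma_K\le C\big(r+\sigma^{-1}+\sigma r^{p+1}\big)\le C\lambda^{-1/p}.\qedhere
\]
\end{proof}

For this fixed system with integer coefficients, an SOS bound accurate to a small $\varepsilon$ therefore needs degree at least $\exp(c\varepsilon^{-p})$.

\subsection{A quasiperiodic torus}\label{sec:torus}

On $\R^3$ define
\[
\rho=x_1^2+x_2^2,\qquad u=\rho-2,\qquad H=u^2+x_3^2,\qquad g=\rho\,(3x_1^2+x_2^2),
\]
and let $\cB$ be the solid torus $\{H\le1\}$. For $\alpha\in(1,2)$, consider the vector field of degree 11
\begin{equation}\label{eq:torus}
f=\frac g2\begin{bmatrix}-x_1x_3-\alpha\rho x_2\\-x_2x_3+\alpha\rho x_1\\2\rho u\end{bmatrix}
+\frac{(1-H)\big[x_1x_2-27(1-H)\big]}2\begin{bmatrix}x_1u\\x_2u\\2\rho x_3\end{bmatrix}.
\end{equation}
We combine \eqref{eq:lower2} with the classical device of choosing a Liouville frequency by a Baire category argument.

\begin{prop}\label{prop:torus}
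The set $\cB$ is invariant under \eqref{eq:torus}, and $\mu^*=0$ whenever $\alpha$ is irrational. For any sequence $\varepsilon_k\to0$, there is a residual set of irrational $\alpha\in(1,2)$ for which $B_k>\varepsilon_k$ for infinitely many $k$.
\end{prop}

\begin{proof}
Write $u+ix_3=\sqrt He^{i\theta}$, and let $\psi$ be twice the polar angle of $(x_1,x_2)$. The system becomes
\begin{equation}\label{eq:coords}
\dot\theta=g\rho,\qquad\dot\psi=\alpha g\rho,\qquad\dot H=\rho H(1-H)\big[2x_1x_2-54(1-H)\big],
\end{equation}
so $\cB$ is invariant. On $\cB$ we have $1\le\rho\le3$ and $1\le g\le27$. Also $2x_1x_2/g=\sin\psi/(\rho(2+\cos\psi))$ with $\rho=2+\sqrt H\cos\theta$. This quantity differs by at most $1-H$ from
\[
q(\theta,\psi)=\frac{\sin\psi}{(2+\cos\theta)(2+\cos\psi)} .
\]
With $\beta=\sqrt3-2$, the Fourier series of $q$ is
\begin{equation}\label{eq:fourier}
q=-\frac2{\sqrt3}\sum_{m\in\mathbb Z}\sum_{l\ge1}\beta^{|m|+l}e^{im\theta}\sin l\psi .
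\end{equation}

\emph{The maximal LE.} Let $\alpha$ be irrational. Since $q$ has mean zero, equidistribution gives $\int q\,\dd\theta=o(t)$ along trajectories. Where $0<H<1$, \eqref{eq:coords} gives
\[
\frac{\dd}{\dd\theta}\log\frac H{1-H}\le q-(1-H).
\]
If an ergodic measure were carried by this region, $1-H$ would have a positive average along its typical trajectories. Then $H\to0$, contradicting recurrence. The circle $H=0$ is a periodic orbit near which $\dot H\le-cH$, so its leading LE is zero.

On the torus $H=1$, the matrices $Y$ preserve the flag formed by the line $\R f$ and the tangent plane. The LEs of an ergodic measure there are those of the three one-dimensional quotients. The first vanishes because $|f|$ is bounded above and below. The second vanishes because the flow preserves the form $\dd\psi-\alpha\,\dd\theta$, which is closed and annihilates $f$. The third vanishes because $\dd H(y)$ is multiplied by $\exp(-\int q\,\dd\theta)$. Hence $\mu^*=0$.

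\emph{The bounds.} Now let $\alpha\in(1,2)$ be arbitrary. Consider a segment of a trajectory on the torus that starts at $(\theta,\psi)$ and along which $\theta$ advances by $\Theta$. The action of $Y$ on $f$ and on $\dd H$ shows that
\[
\|Y\|\ge c\,e^{\max\{I,0\}},\qquad I(\theta,\psi)=-\int_0^\Theta q(\theta+\sigma,\psi+\alpha\sigma)\,\dd\sigma,
\]
where $c\in(0,1)$ is independent of $\alpha$ and $\Theta$.

Fix a rational $m/l\in(1,2)$ with $l\ge1$. By \eqref{eq:fourier}, the coefficient of $e^{i(l\psi-m\theta)}$ in $q$ has modulus $b>0$. Given $K$, let $\Theta=(8/b)\log(K/c)$, and suppose that $|l\alpha-m|\le1/\Theta$. The corresponding Fourier coefficient of $I$ then has modulus
\[
b\,\Big|\int_0^\Theta e^{i(l\alpha-m)\sigma}\dd\sigma\Big|\ge\frac{b\Theta}2 .
\]
So the mean of $|I|$ over $(\theta,\psi)$ is at least $b\Theta/2$. As $I$ has mean zero, the mean of $\max\{I,0\}$ is at least $b\Theta/4$.

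The starting points of consecutive segments differ by a translation of the angles. Averaging over the initial point therefore shows that, for each $J$, some $J$ consecutive segments contribute at least
\[
J\Big(\frac{b\Theta}4-\log\frac Kc\Big)=\frac{Jb\Theta}8
\]
to \eqref{eq:S}. Their total duration lies between $J\Theta/81$ and $J\Theta$, so $\Gamma(K)\ge b/8$.

Take $K=K_k$, and choose $L$ independent of $\alpha$. By \eqref{eq:lower2}, for each $k$ we have $B_k\ge b/8-L/k$ on a neighborhood of $\alpha=m/l$. This exceeds $\varepsilon_k$ once $k$ is large. Hence, for every $k_0$, the set of $\alpha$ such that $B_k>\varepsilon_k$ for some $k\ge k_0$ contains a neighborhood of every rational in $(1,2)$. Intersecting over $k_0$ and removing the rationals leaves a residual set.
\end{proof}

\begin{remark}
A weighted Euclidean norm is proposed in \cite[remark 1]{OG}. A fixed weight amounts to a linear change of coordinates, which changes each $\|Y(t,s)\|$ by a bounded factor. This factor can be absorbed in $K$, so propositions \ref{prop:center} and \ref{prop:torus} hold for any fixed weight.
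\end{remark}

\section{Conclusions}\label{sec:con}

On a compact forward invariant set, auxiliary functions of degree $k$ in the tangent direction resolve the linearized dynamics to a tolerance that is a power of $1/k$. The convergence theorem of \cite{OG} therefore cannot be strengthened to an algebraic rate, or to any fixed negative power of the logarithm of the degree, even for planar systems. In three dimensions it cannot be given any general rate. Stronger positivity certificates and richer dependence on $x$ do not change these conclusions.

The obstruction comes from requiring $V$ itself to be polynomial on the sphere. For $b>\mu^*$ and large $T$, the quadratic form $M(x,y)=\int_0^Te^{-2bt}|Y_x(t,0)y|^2\dd t$ satisfies
\[
\cD M=2bM+e^{-2bT}|Y_x(T,0)y|^2-|y|^2\le2bM,
\]
so $V=\frac12\log M(x,z)$ proves the bound $b$. Degree two in the tangent vector thus suffices for methods that seek a Lyapunov function for the linearization, such as the shifted spectrum approach of \cite{PG}, when the dependence on $x$ is unrestricted. We have not estimated the degree in $x$ for either approach. In particular, we do not know whether the rate in proposition \ref{prop:plane} holds for the total degree of the SOS programs. We also have not optimized the exponents in \eqref{eq:main}.

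\appendix
\section*{Appendix}

The first part of the following proposition is a version of Vinograd's estimate \cite{Vin}. The second uses Millionshchikov's method of rotations \cite{Mil}. We include the proof because the dependence on $K$ is needed above.

\begin{prop}\label{prop:VM}
For $K>1$ and $\delta>0$ we have $\mu^*(\delta)\le\Gamma(K)+K\delta$. If $0<\delta\le L$, then $\Gamma(15L/\delta)\le\mu^*(\delta)$.
\end{prop}

\begin{proof}
Iterating the variation of constants formula gives
\[
y(T)=\sum_{m\ge0}\ \int_{0\le t_1\le\dots\le t_m\le T}Y(T,t_m)E(t_m)\cdots E(t_1)Y(t_1,0)\,y(0)\,\dd t_1\cdots\dd t_m .
\]
The $m$th term has norm at most $K^{m+1}e^{S_K(x,T)}(\delta T)^m/m!$. So $|y(T)|\le Ke^{S_K(x,T)+K\delta T}$, which proves the first claim.

For the second, let $K=15L/\delta$, and take a partition of $[0,T]$ with $T\ge1/L$. On an interval shorter than $1/L$, the condition number of $Y$ is at most $e^2<K$. Merging such an interval with a neighbor therefore does not decrease the sum in \eqref{eq:S}. So we may assume that every interval has length at least $1/L$.

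Let $[s,t]$ be one of these intervals, with $y(s)$ already constructed. Let $\xi$ be a leading right singular vector of $Y(t,s)$, and put $\theta=\delta/(e^2L)$. A plane rotation through an angle of at most $\theta$ takes $y(s)$ to a vector whose component along $\xi$ has modulus at least $|y(s)|\sin\theta$. Let $Q(\sigma)$ perform this rotation at constant speed during $[s,s+1/L]$ and remain constant afterward. Then $y(\sigma)=Y(\sigma,s)Q(\sigma)y(s)$ solves the perturbed equation with $E=Y\dot QQ^{-1}Y^{-1}$, and $\|E\|\le e^2\theta L=\delta$. Since $\sin\theta\ge\theta/2\ge1/K$, we obtain $|y(t)|\ge\|Y(t,s)\|\,|y(s)|/K$. Multiplying over the intervals shows that $\sup|y(T)|\ge e^{S_K(x,T)}$, which proves the second claim.
\end{proof}

\end{document}
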